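# An elementary proof of quantitative stability in stochastic programming with recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Shapiro's stability bound for stochastic programs with complete fixed recourse and random right hand side. As in the original, a second-order growth condition is assumed on a convex neighborhood of the optimal set that contains the approximate solution. The proof consists of one inequality between finite differences and one telescoping sum, and it uses no differentiation. Shapiro's formula is obtained, with the same constant, whenever the points at which the second-stage dual solution is almost surely unique under both measures are dense in the neighborhood. The original proof relies on this property, it holds if the technology matrix has full row rank, and we show that the formula can fail without it. With dual ties broken by a fixed rule, the bound holds for every technology matrix. The Kolmogorov–Smirnov estimate for simple recourse follows directly.

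*Keywords:* Stochastic programming with recourse; Quantitative stability; Second-order growth; Subgradient inequality; Kolmogorov–Smirnov distance

## 1. Introduction

This paper concerns how far an optimal solution of a two-stage stochastic program can move when the probability measure is replaced by an approximation. Hölder estimates were given by Römisch and Schultz [4]. For complete fixed recourse with random right hand side, and under second-order growth, Shapiro [8, Theorem 2.1] gave a bound that is linear in the discrepancy between the two measures on translates of finitely many cones. For simple recourse he obtained a Lipschitz estimate in the Kolmogorov–Smirnov distance [8, Theorem 3.1]. Römisch and Schultz [5] then introduced a subgradient distance between measures and proved Hausdorff–Lipschitz continuity of the solution set for a subclass of models.

Shapiro's proof combines a variational principle from [7] with four results of nonsmooth analysis: the mean value theorem for Clarke's generalized gradient, the insensitivity of that gradient to null sets, almost everywhere differentiability of convex functions, and the interchange of subdifferentiation and integration. We need none of the four, and the variational principle becomes a single line of our proof. We bound a backward difference of the approximating objective by a forward difference of the true one. This inequality involves only function values, so it extends by continuity from a dense set to every point. Summing it along a segment gives the result. The only outside tool is linear programming duality, which puts the model in its usual form.

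The statement in [8] needs one correction. Its supremum runs over the points at which the second-stage dual solution is almost surely unique, and its proof asserts that the remaining points form a null set. That assertion can fail when the technology matrix does not have full row rank, and the stated bound can then be false (Example 2.1). Theorem 2.1 below gives Shapiro's bound whenever the points in question are dense, hence in every case in which the assertion is true. It also gives a bound that needs no such condition.

Several ingredients have precedents. Adding subgradient inequalities along a chain of points goes back at least to Rockafellar [2], and doing so with equal steps is a familiar way to show that subgradients determine a convex function. Hantoute and Martínez-Legaz [1] characterize Lipschitz differences of convex functions through ε-subdifferentials. Ruan [6, Theorem 1] shows, using Rademacher's theorem and Clarke's gradient formula, that arbitrary subgradient selections control the distance between subdifferentials on an open set. Our tie-breaking rule is such a selection. Tian and Royset [9] study the Lipschitz modulus of the difference between a sample average and its expectation. What we add is the use of the derivative-free inequality (2.4), which disposes of the exceptional points and of the mean value theorem together, and the correction just described.

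Throughout, $x\cdot y$ is the scalar product, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\operatorname{dist}(x,M)=\inf_{y\in M}\|x-y\|$. For distribution functions we write $\|F-\hat F\|_\infty=\sup_t|F(t)-\hat F(t)|$.

## 2. A difference inequality and stability of programs with fixed recourse

Let $f,\psi:\mathbb R^m\to\mathbb R$ be the true and the approximating objective, and let $S\subset\mathbb R^m$ be an arbitrary feasible set. Let $M$ be the set of minimizers of $f$ over $S$, assumed nonempty, and let $\hat x$ be a minimizer of $\psi$ over $S$.

**Assumption A** (Second-order growth). For some $\alpha>0$ and some neighborhood $V$ of $M$,

$$f(x)\ge \inf_S f+\alpha\,[\operatorname{dist}(x,M)]^2\qquad\text{for all }x\in S\cap V. \tag{2.1}$$

**Proposition 2.1.** *Let $f$ and $\psi$ be continuous, let assumption A hold and let $\hat x\in V$. Let $D\subset\mathbb R^m$ be a set whose closure contains the convex hull of $V$. Suppose that for each $x\in D$ there are vectors $u(x)$ and $\hat u(x)$ such that, for all $y\in\mathbb R^m$,*

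$$f(y)\ge f(x)+u(x)\cdot(y-x),\qquad \psi(y)\ge\psi(x)+\hat u(x)\cdot(y-x). \tag{2.2}$$

*Then*

$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}K,\qquad\text{where } K=\sup_{x\in D}\|\hat u(x)-u(x)\|. \tag{2.3}$$

**Proof.** We may assume $K<\infty$. For $x\in D$ and $e\in\mathbb R^m$, (2.2) gives $\psi(x)-\psi(x-e)\le\hat u(x)\cdot e$ and $u(x)\cdot e\le f(x+e)-f(x)$. Hence

$$\psi(x)-\psi(x-e)\le f(x+e)-f(x)+K\|e\|. \tag{2.4}$$

Both sides are continuous in $x$, so (2.4) holds on the whole convex hull of $V$.

Take $\bar x\in M$, put $e=(\bar x-\hat x)/n$, and add (2.4) over the points $x=\hat x+je$, $j=1,\dots,n$. The sums telescope to

$$\psi(\bar x)-\psi(\hat x)\le f(\bar x+e)-f(\hat x+e)+K\|\bar x-\hat x\|.$$

The left side is nonnegative because $\hat x$ minimizes $\psi$ over $S$. Letting $n\to\infty$ and using (2.1), we get

$$\alpha\,[\operatorname{dist}(\hat x,M)]^2\le f(\hat x)-f(\bar x)\le K\|\bar x-\hat x\|.$$

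Taking the infimum over $\bar x\in M$ proves (2.3). □

We turn to the recourse model of [8]. Let $P$ and $\hat P$ be probability measures on a measurable space $(\Omega,\mathscr F)$, let $h:\Omega\to\mathbb R^r$ be measurable, and let the vectors $c,q$ and the matrices $A,W$ be deterministic. The technology matrix $A$ has size $r\times m$. Put

$$G(t)=\inf\{q\cdot y: Wy=t,\ y\ge0\},$$

$$f(x)=c\cdot x+\mathbb E_P\,G(h-Ax),\qquad \psi(x)=c\cdot x+\mathbb E_{\hat P}\,G(h-Ax).$$

The standing assumptions are those of [8]:

(i) The system $Wy=t$, $y\ge0$, is solvable for every $t\in\mathbb R^r$.

(ii) The dual feasible set $\Gamma=\{\gamma:W^{\mathrm T}\gamma\le q\}$ is nonempty.

(iii) Both expectations are finite for every $x$.

By (i), (ii) and linear programming duality, $G(t)=\sup_{\gamma\in\Gamma}t\cdot\gamma$ is finite for all $t$. Thus $\Gamma$ is a polytope, and if $\gamma_1,\dots,\gamma_k$ are its vertices, then

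$$G(t)=\max_{1\le i\le k}t\cdot\gamma_i. \tag{2.5}$$

In particular $G$ is Lipschitz, and so are $f$ and $\psi$.

The normal cone to $\Gamma$ at $\gamma_i$ is the set $\bar C_i$ of those $t$ for which $\gamma_i$ attains the maximum in (2.5). Its interior $C_i$ is the set of those $t$ for which no other vertex does. Write

$$p_i(\chi)=P\{h-\chi\in C_i\},\qquad \hat p_i(\chi)=\hat P\{h-\chi\in C_i\}.$$

Let $V^*$ be the set of $x\in V$ at which ties have probability zero, that is,

$$P\{h-Ax\in\bar C_i\setminus C_i\}=\hat P\{h-Ax\in\bar C_i\setminus C_i\}=0,\qquad i=1,\dots,k,$$

and let $U^*=\{Ax:x\in V^*\}$.

Finally, fix a Borel map $t\mapsto\gamma(t)$ that picks a maximizing vertex in (2.5), for instance the one of smallest index. Put

$$s(x)=\mathbb E_P\,\gamma(h-Ax),\qquad \hat s(x)=\mathbb E_{\hat P}\,\gamma(h-Ax). \tag{2.6}$$

**Theorem 2.1.** *Let (i)–(iii) and assumption A hold, let $V$ be convex and let $\hat x\in V$. Then for every dense subset $D$ of $V$, including $D=V$,*

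$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}\sup_{x\in D}\big\|A^{\mathrm T}(\hat s(x)-s(x))\big\|. \tag{2.7}$$

*In particular, if $V^*$ is dense in $V$, then Shapiro's bound holds:*

$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}\|A\|\sup_{\chi\in U^*}\Big\|\sum_{i=1}^k(\hat p_i(\chi)-p_i(\chi))\,\gamma_i\Big\|. \tag{2.8}$$

**Proof.** For all $x$ and $y$, (2.5) gives

$$G(h-Ay)\ge(h-Ay)\cdot\gamma(h-Ax)=G(h-Ax)-A^{\mathrm T}\gamma(h-Ax)\cdot(y-x).$$

Taking expectations, we see that (2.2) holds at every $x\in\mathbb R^m$ with

$$u(x)=c-A^{\mathrm T}s(x),\qquad \hat u(x)=c-A^{\mathrm T}\hat s(x). \tag{2.9}$$

Proposition 2.1 now gives (2.7).

If $x\in V^*$, then under either measure $h-Ax$ lies almost surely in one of the disjoint cones $C_i$, and $\gamma(t)=\gamma_i$ on $C_i$. So $s(x)=\sum_ip_i(Ax)\gamma_i$ and $\hat s(x)=\sum_i\hat p_i(Ax)\gamma_i$. Taking $D=V^*$ in (2.7) gives (2.8). □

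The proof in [8] uses the assertion that $V\setminus V^*$ has Lebesgue measure zero. This implies that $V^*$ is dense in $V$: since $V$ is convex with nonempty interior, every ball centered in $V$ meets $V$ in a set of positive measure. The assertion is true in the following cases.

**Proposition 2.2.** *Let (i) and (ii) hold. Suppose that for each pair $i\ne j$, either $A^{\mathrm T}\gamma_i\ne A^{\mathrm T}\gamma_j$, or $(\gamma_i-\gamma_j)\cdot h\neq0$ almost surely under both $P$ and $\hat P$. Then $V\setminus V^*$ has Lebesgue measure zero. This applies to arbitrary $P$ and $\hat P$ if $A$ has full row rank, and to arbitrary $A$ if $h$ has a density under both measures.*

**Proof.** If $x\in V\setminus V^*$, then for some $i\ne j$ the tie

$$(\gamma_i-\gamma_j)\cdot h=A^{\mathrm T}(\gamma_i-\gamma_j)\cdot x$$

has positive probability under $P$ or $\hat P$. The hypothesis then forces $A^{\mathrm T}(\gamma_i-\gamma_j)\ne0$. The distribution of a real random variable has at most countably many atoms, so all such $x$ lie in a countable union of hyperplanes. □

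Theorem 2.1 of [8] states (2.8) without the density condition. The next example shows that the condition cannot be dropped, even when $U^*$ is nonempty.

**Example 2.1.** Let $m=1$, $r=2$, $S=\mathbb R$, $c=\tfrac12$ and

$$W=\begin{pmatrix}-1&0&1\\0&-1&1\end{pmatrix},\qquad q=(0,0,1),\qquad A=\begin{pmatrix}1\\1\end{pmatrix}.$$

The recourse is complete, $\Gamma$ is the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and $G(t)=\max\{0,t_1,t_2\}$. Let $\Omega=\{0,1\}$ and $h(\omega)=(\omega,\omega)$, and let $P$ and $\hat P$ be the unit masses at $0$ and $1$, respectively. Then

$$f(x)=\tfrac12|x|,\qquad \psi(x)=\tfrac12+\tfrac12|x-1|.$$

Thus $M=\{0\}$ and $\hat x=1$, and assumption A holds with $V=(-2,2)$ and $\alpha=\tfrac14$.

The maximizing vertex at $t=(\omega-x,\omega-x)$ is unique exactly when $x>\omega$, and it is then $(0,0)$. Hence $V^*=(1,2)$, and $\hat p_i=p_i$ on $U^*$ for every $i$. The right side of (2.8) is $0$, while the left side is $1$.

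The argument in [8] identifies $V^*$ with the set of points of $V$ where both $f$ and $\psi$ are differentiable. In the example the latter set is $V\setminus\{0,1\}$, because $A^{\mathrm T}$ does not distinguish the two tied vertices. The bound that this identification was meant to express is also contained in (2.7). Indeed, the common points of differentiability of the finite convex functions $f$ and $\psi$ form a dense subset $D$ of $V$ [3, Theorem 25.5]. On this set the vectors (2.9) are the gradients, so (2.7) reads $\operatorname{dist}(\hat x,M)\le\alpha^{-1}\sup_D\|\nabla\psi-\nabla f\|$, as in [8, (2.4) and (2.6)].

## 3. Stability of two-stage programs with simple recourse

Now let $W=[I_r,-I_r]$ and $q=(q^+,q^-)$, with $q^++q^-\ge0$ componentwise. Then (i) and (ii) hold, and $\Gamma$ is the box $\{\gamma:-q^-\le\gamma\le q^+\}$. Let $F_i(t)=P\{h_i\le t\}$ and $\hat F_i(t)=\hat P\{h_i\le t\}$ be the marginal distribution functions. We recover [8, Theorem 3.1] with no condition on $A$, no continuity of $F_i$ or $\hat F_i$, and no convexity of $V$.

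**Theorem 3.1.** *For simple recourse, let (iii) and assumption A hold and let $\hat x\in V$. Then*

$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}\|A\|\sum_{i=1}^r(q_i^++q_i^-)\,\|\hat F_i-F_i\|_\infty. \tag{3.1}$$

**Proof.** Let the $i$th component of $\gamma(t)$ be $q_i^+$ if $t_i>0$ and $-q_i^-$ if $t_i\le0$. This vertex maximizes $t\cdot\gamma$ over $\Gamma$. By (2.6), for every $x$,

$$s_i(x)=q_i^+-(q_i^++q_i^-)\,F_i((Ax)_i),$$

and the same formula holds for $\hat s_i$ with $\hat F_i$ in place of $F_i$. The vectors (2.9) satisfy (2.2) at every $x$, and

$$\|\hat u(x)-u(x)\|\le\|A\|\sum_{i=1}^r|\hat s_i(x)-s_i(x)|\le\|A\|\sum_{i=1}^r(q_i^++q_i^-)\,\|\hat F_i-F_i\|_\infty.$$

Proposition 2.1 with $D=\mathbb R^m$ gives (3.1). □

## References

[1] A. Hantoute and J.E. Martínez-Legaz, "Characterization of Lipschitz continuous DC functions," arXiv:1201.1759 (2012).

[2] R.T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics* 17 (1966) 497–510.

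[3] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[4] W. Römisch and R. Schultz, "Stability of solutions for stochastic programs with complete recourse," *Mathematics of Operations Research* 18 (1993) 590–609.

[5] W. Römisch and R. Schultz, "Lipschitz stability for stochastic programs with complete recourse," *SIAM Journal on Optimization* 6 (1996) 531–547.

[6] F. Ruan, "On the uniform convergence of subdifferentials in stochastic optimization and learning," arXiv:2405.10289 (2024).

[7] A. Shapiro, "Asymptotic analysis of stochastic programs," *Annals of Operations Research* 30 (1991) 169–186.

[8] A. Shapiro, "Quantitative stability in stochastic programming," *Mathematical Programming* 67 (1994) 99–108.

[9] L. Tian and J.O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411 (2026).
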